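# Path-aware global optimization under worst-case drift: a two-thirds law for the excess travel exponent

Claude

*Autonomous unpublished manuscript*

**Keywords:** Global optimization; Source seeking; Localization errors; Convergence analysis; Pursuit and evasion

## Abstract

A mobile robot must stop at an $\varepsilon$-optimal point of an unknown $M$-Lipschitz field whose maximum lies in the unit cube of obstacle-free $\mathbb R^n$, $n\ge2$. It samples the field exactly, but it knows its position only up to an error $\sigma\le1$, and each move is perturbed by up to a fraction $\eta\in(0,1)$ of its length. Both errors are chosen by an adversary who sees the commands as they are issued. The bounds $M,\sigma,\eta$ are known. Let $\rho=\varepsilon/M$. Without errors, the travel required is of order $\rho^{1-n}$. With errors, every deterministic method can be made to fail once $\rho$ is below a dimension-dependent multiple of $\sigma\eta^{1/(n-1)}$. This paper gives a randomized method that attains every accuracy, together with a lower bound for all randomized methods. For sufficiently small $\rho/\sigma$, the optimal worst-case travel is
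$$\rho^{1-n}(\sigma/\rho)^{\Theta(\eta^{2/3}/(1-\eta))},$$
up to factors depending on $n$ and $\eta$. The constants in the exponent depend only on $n$. Thus an arbitrarily small drift changes the convergence exponent, by an amount of order $\eta^{2/3}$.

## 1. Introduction

Suppose that a robot has to reach the global maximum of an unknown field, such as a litter density or a pollutant concentration, and pays for the distance it travels. Sântejudean et al. [1] call this problem path-aware global optimization. They propose the methods FTW and FTWD and give convergence guarantees for arbitrary Lipschitz fields. They also name two limitations: the robot needs its absolute position, and the rate analysis is asymptotic. The first is visible in their experiments, where the mean localization error is about 5 cm.

These limitations lead to two questions. (i) Can a robot optimize an arbitrary Lipschitz field at a resolution much finer than its localization? (ii) How far must it travel to do so? A narrow peak may be surrounded by a plateau that offers no landmarks, so the robot must search by dead reckoning, and drift can steer it around the peak.

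This paper answers both questions for worst-case errors and exact field samples, in obstacle-free space of dimension $n\ge2$. Let $\sigma\le1$ bound the position error, let $\eta\in(0,1)$ bound the drift per unit of commanded distance, and let $\rho=\varepsilon/M$ be the spatial accuracy. Define
$$\beta(\eta):=\frac{\eta^{2/3}}{1-\eta}.$$
The main result is that, for $\rho\le c_\eta\sigma$, the optimal worst-case travel $L^*$ of randomized methods satisfies
$$c_\eta\,\rho^{1-n}\Big(\frac\sigma\rho\Big)^{c\beta(\eta)}\le L^*\le C_\eta\,\rho^{1-n}\Big(\frac\sigma\rho\Big)^{C\beta(\eta)}.\tag{1}$$
Throughout, $c,C$ denote positive constants depending only on $n$, and $c_\eta,C_\eta$ may also depend on $\eta$. Their values can change between occurrences. The upper bound counts the whole trajectory, and it applies even when the position error is as large as the side of the search area. Randomization is necessary, because deterministic methods have a resolution floor of order $\sigma\eta^{1/(n-1)}$.

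The power $2/3$ comes from a balance between two losses. Random velocity changes of size $\theta$ at every time scale can cancel the drift, at a relative loss in success probability of order $\eta/\theta$ per scale. However, a path of bounded speed cannot keep oscillating at all scales and at all times. At each scale it must give up a fraction of order $\theta^2$ of the remaining times. The sum $\eta/\theta+\theta^2$ is smallest when $\theta$ is of order $\eta^{1/3}$. The proposed method realizes this balance, and the lower bound shows that no method improves its order.

### Related work

Optimistic optimization [2] and its path-aware versions [1,3] assume that sample locations are known. So do the instance-dependent bounds for certified Lipschitz optimization in [4,5], which count evaluations. Source seeking often dispenses with positions, but it then restricts the field, for example through a single stationary point [6,7] or conditions on local averages [8].

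The error model used here is closest to that of Bretl and Hutchinson [9], who plan guaranteed planar coverage under bounded position and velocity errors. Coverage with bounded heading errors is studied in [10], and with stochastic errors in [11]. Erdmann [12] showed that randomization can complete robot tasks for which no guaranteed plan exists.

Drift of the robot is equivalent to motion of the target, which links the problem to pursuit and evasion. In the princess-and-monster game [13] and the hunter-and-rabbit game [14], the evader does not see the pursuer. Here it does. That a blind pursuer can succeed by guessing the moves of an informed one is a familiar idea, see e.g. [15], and it underlies Lemma 2. The deterministic floor in Section 6 adapts the isoperimetric argument used against offline searchers [16]. No earlier form of (1) is known to the author.

Three further ideas are borrowed. Volume growth as an obstacle to control with little information comes from data-rate theorems [17]. The square-sum estimate for the flatness of a Lipschitz path goes back to Dorronsoro [18] and Jones [19]. The use of two shifted grids is a standard device of harmonic analysis.

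Section 2 defines the problem and Section 3 presents the method. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 treats deterministic methods, and Section 7 concludes.

## 2. Background and preliminaries

### 2.1. Path-aware optimization with localization errors

Let $X=[0,1]^n$ with $n\ge2$. The norm $\|\cdot\|$ is Euclidean, $\hat q=q/\|q\|$, and $\mathbb B(x,r)$ is a closed ball. The robot starts at $x_0\in X$ and may leave $X$.

**Assumption 1** (*Smoothness*). The function $f:\mathbb R^n\to\mathbb R$ is $M$-Lipschitz and attains its global maximum $f^*$ at some $x^*\in X$.

**Assumption 2** (*Bounded errors*). At step $k$ the robot reads $f(x_k)$ and a position estimate $y_k$. It then stops or issues a command $u_k\in\mathbb R^n$, and
$$x_{k+1}=x_k+u_k+w_k,\qquad \|w_k\|\le\eta\|u_k\|,\qquad\|y_k-x_k\|\le\sigma,\tag{2}$$
where $0<\eta<1$ and $0<\sigma\le1$.

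Both assumptions are in force throughout. For $\eta\ge1$ the drift could cancel every command.

A *disturbance* is a measurable rule that chooses $y_k$ after seeing $u_0,\dots,u_{k-1}$, and $w_k$ after seeing $u_0,\dots,u_k$. It may depend on $f$, on $x_0$, on the method, and on independent randomness of its own. It sees the robot's random choices only through the commands. A limit on the step length does not affect the results, since long commands can be split.

The *travel* is $\sum_k\|u_k\|$. The actual distance differs from it by a factor between $1-\eta$ and $1+\eta$. The following abbreviations are used:
$$\rho=\varepsilon/M,\qquad\gamma=1-\eta,\qquad\theta=\eta^{1/3},\qquad \beta=\beta(\eta).$$

### 2.2. Travel complexity and probes

**Definition 1.** The *travel complexity* $L^*$ is the infimum of the numbers $L$ for which some randomized method, given $n,M,\varepsilon,\eta,\sigma$, has the following property. For every $f$, $x_0$ and disturbance, with probability at least $1/2$, it stops after travel at most $L$ at a point where $f\ge f^*-\varepsilon$.

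The robot must itself be at the good point, since it cannot report accurate coordinates.

**Definition 2.** Let $0<a<1$. A *probe of accuracy $a$, length $\lambda$ and success probability $P$* is a random finite command sequence, drawn independently of all measurements, such that:

- its travel is always at most $\lambda$;
- for every starting point $x_0$, every $z\in\mathbb B(x_0,1)$ and every disturbance, some sampled position lies in $\mathbb B(z,a)$ with probability at least $P$.

The drift constraint is invariant under scaling. Multiplying all commands by $\Lambda$ therefore replaces the radii $1$ and $a$ by $\Lambda$ and $\Lambda a$.

## 3. The multiscale dither search algorithm

The method uses the position estimate to approach waypoints, and launches probes from them. Put
$$\bar v=6+4\sqrt n,\qquad\eta_0=(50\bar v)^{-3/2}.$$
The choice of probe depends on whether $\eta\le\eta_0$.

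**Dither probe** ($\eta\le\eta_0$). Let $J$ be the smallest integer with $5^{1-J}\le a/2$, and let $h=5^{-J}/2$. Build two trees of time intervals, with roots $[0,1)$ and $[1/2,3/2)$, by repeatedly dividing each interval into five equal half-open parts. Keep the levels $0,\dots,J-1$.

For an interval $I$, let $s_I(t)$ be $1$ on its first fifth, $-1$ on its last fifth, and $0$ elsewhere. The primitive $S_I(t)=\int_0^ts_I$ is a trapezoid. It equals $|I|/5$ on the middle three fifths, called the *plateau*, and vanishes outside $I$.

Draw $U$ uniformly from $[-8,8]^n$, and draw a coefficient $Z_I$ uniformly from $[-1,1]^n$ for each $I$, all independently. Define
$$v_I=\theta\sum_{I'\text{ a proper ancestor of }I}Z_{I'}s_{I'}(t),\qquad t\in I.$$
This does not depend on the choice of $t\in I$. Call $I$ *live* if $\|v_{I'}\|_\infty\le1$ for $I'=I$ and for every ancestor $I'$ of $I$. With $\mathbf e_1$ the first basis vector, set
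$$v(t)=6\mathbf e_1+\theta\sum_{I\text{ live}}Z_Is_I(t).\tag{3}$$
The probe issues $U$, followed by the commands $hv(t)$ for $t=0,h,\dots,1-h$.

**Pursuit probe** ($\eta>\eta_0$). This probe issues $\lceil10\gamma^{-1}\log(1/a)\rceil$ commands $u_k=\ell_kd_k$. The heading $d_0$ is uniform on the unit sphere, and $\Pr(\ell_0=2^{-i})=2^{-i}$ for $i\ge1$, independently. Given the past, $\ell_{k+1}$ is $\ell_k$ or $\ell_k/2$ with equal probabilities. Independently, $d_{k+1}$ has density proportional to $\exp(-\|d-d_k\|^2/\gamma)$ on the sphere.

**Waypoints.** Let $X_g$ be the set of centers of the cubes of side $1/\lceil\sqrt n/\sigma\rceil$ that tile $X$. Order them along a serpentine path through adjacent cubes. There are at most $C\sigma^{-n}$ waypoints, and the path has length at most $C\sigma^{1-n}$. The routine HOME($g$) issues $u_k=g-y_k$ for as long as $\|y_k-g\|>5\sigma/\gamma$.

Given a failure probability $\delta\in(0,1)$, set
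$$\Lambda=7\sigma/\gamma,\qquad a=\rho/(2\Lambda),\qquad N=\lceil P^{-1}\log(2/\delta)\rceil,$$
where $P$ is the success probability supplied by Lemma 1 or Lemma 2 below.

**Algorithm 1** Multiscale dither search (MDS)

```
Survey:  for each waypoint g: HOME(g), and record the reading F(g)
         keep the waypoints with F(g) + MΛ ≥ max F
Pass 1:  for each kept waypoint g, repeat N times:
             HOME(g), then run a fresh probe scaled by Λ
         let f_best be the largest reading so far
Pass 2:  repeat the motions of Pass 1 with fresh probes, and
         stop at the first reading ≥ f_best − ε/2, or at the end
```

The survey discards waypoints by a Lipschitz upper bound, as in [1,2]. The first pass estimates $f^*$, and the second brings the robot to a point of nearly that value.

## 4. Convergence guarantees

The first lemma is the core of the upper bound. Its proof absorbs an arbitrary causal drift into a volume-preserving change of the random coefficients.

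**Lemma 1** (*Dither probe*). *For $\eta\le\eta_0$, the dither probe has accuracy $a$, length $3\bar v$, and success probability at least $c\,a^{n-1+C\eta^{2/3}}$.*

**Proof.** In either tree, the live intervals containing $t$ form a chain from the root. If $I$ is the last one, that tree contributes $v_I+\theta Z_Is_I(t)$ to (3), a vector of sup norm at most $2$. Hence $\|v(t)\|\le\bar v$, and the first coordinate of $v(t)$ is at least $2$. The travel is at most $8\sqrt n+\bar v\le3\bar v$.

Condition on the disturbance's own randomness. For a multiple $t$ of $h$, let $x(t)$ be the position after $U$ and all commands with time less than $t$. Let $W(t)$ be the total drift incurred by those commands. Then
$$x(t)=x_0+U+6t\mathbf e_1+\theta\sum_{I\text{ live}}Z_IS_I(t)+W(t).\tag{4}$$
Moreover, $W(t)$ depends only on $U$ and on the $Z_I$ whose intervals begin strictly before $t$.

Fix a multiple $T$ of $h$ in $[1/2,1)$. Steps 1–3 show that
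$$\Pr(\|x(T)-z\|\le a)\ge c\,a^{n+C\theta^2}.\tag{5}$$

*Step 1: one plateau per level.* Since $5^j$ is odd, the two grids at level $j$ are offset by half an interval. So at each level there is an interval $I_j$, in one of the trees, whose plateau contains $T$. Its left endpoint $\tau_j$ satisfies
$$\tfrac15\,5^{-j}\le T-\tau_j<\tfrac45\,5^{-j}.$$
Thus $\tau_0<\dots<\tau_{J-1}<T$. Also $s_{I_j}(T)=0$ and $S_{I_j}(T)=5^{-j-1}$.

*Step 2: an event for the undisturbed path.* Let $\Omega$ be the box on which $(U,Z)$ is uniformly distributed. Let $E\subset\Omega$ be defined by three conditions:

(a) all intervals containing $T$ are live;

(b) $\|Z_{I_j}\|_\infty\le1-\mu$ for every $j$, where $\mu=25\bar v\theta^2\le1/2$;

(c) $\big\|x_0-z+U+6T\mathbf e_1+\theta\sum_{I\ni T}Z_IS_I(T)\big\|\le a/2$.

Condition (a) does not involve the $Z_{I_j}$, because $s_{I_j}(T)=0$. It says that $2n$ independent random walks stay in $[-1,1]$. Each starts at $0$ and has at most $J$ steps, uniform on $[-\theta,\theta]$. For $|x|\le1$ and such a step $\zeta$,
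$$\mathbb E\cos\frac{\pi(x+\zeta)}2=\frac{\sin(\pi\theta/2)}{\pi\theta/2}\cos\frac{\pi x}2\ge\Big(1-\frac{\theta^2}2\Big)\cos\frac{\pi x}2 .$$
The cosine is nonpositive when $1<|x+\zeta|\le2$. The inequality therefore remains true if the expectation is restricted to $|x+\zeta|\le1$. By iteration, each walk survives with probability at least $(1-\theta^2/2)^J$.

Condition (b) is independent of (a) and has probability $(1-\mu)^{nJ}$. Given $Z$, condition (c) places $U$ in a ball of radius $a/2$. The center of this ball has sup norm at most $1+6+1/2$, so the ball lies in $[-8,8]^n$. Since $J\le C+\log_5(1/a)$,
$$\Pr(E)\ge c\,a^n(1-\mu)^{nJ}(1-\theta^2/2)^{2nJ}\ge c\,a^{n+C\theta^2}.$$

*Step 3: absorbing the drift.* Extend $W$ to arguments outside $\Omega$ by projecting them onto $\Omega$. Define a map $\Psi$ of the whole coefficient space that replaces each $Z_{I_j}$ by
$$Z_{I_j}+\frac{5^{j+1}}\theta\big(W(\tau_j)-W(\tau_{j-1})\big),\qquad W(\tau_{-1}):=0,\tag{6}$$
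and leaves all other coordinates unchanged. With those other coordinates fixed, the shift of $Z_{I_j}$ depends only on $Z_{I_0},\dots,Z_{I_{j-1}}$. Hence $\Psi$ is a bijection, and it preserves Lebesgue measure by Fubini's theorem.

For $j\ge1$ the drift increment in (6) has norm at most $\eta\bar v5^{1-j}$. For $j=0$ it has norm at most $3\eta\bar v$. Every shift therefore has norm at most $25\bar v\eta/\theta=\mu$.

Suppose that $\Psi(U,Z)\in E$. Then $(U,Z)\in\Omega$ by (b). It also satisfies (a), which does not involve the shifted coefficients. The shifts (6), multiplied by $\theta S_{I_j}(T)$, sum to $W(\tau_{J-1})$. Comparing (c) with (4), and using $\eta\bar v\le1$, gives
$$\|x(T)-z\|\le a/2+\|W(T)-W(\tau_{J-1})\|\le a/2+\eta\bar v5^{1-J}\le a.$$
Thus $\Psi^{-1}(E)$ is a subset of $\Omega$, of the same volume as $E$, on which the sample at time $T$ succeeds. This proves (5).

*Step 4: summing over $T$.* There are $5^J\ge10/a$ choices of $T$. The expected number of these samples lying in $\mathbb B(z,a)$ is therefore at least $c\,a^{n-1+C\theta^2}$. After $U$, each command increases the first coordinate of the true position by at least $h(2-\eta\bar v)\ge h>a/100$. So that number never exceeds $201$. Dividing the expectation by $201$ proves the lemma. □

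**Remark 1.** The plateau is what makes the argument work over arbitrarily many scales. Changing $Z_{I_j}$ moves the position at time $T$ without changing the velocity there, so the corrections use none of the speed budget at $T$.

**Lemma 2** (*Pursuit probe*). *The pursuit probe has accuracy $a$, length $\lceil10\gamma^{-1}\log(1/a)\rceil$, and success probability at least $c_\eta a^{1+C/\gamma}$.*

**Proof.** The length bound holds because $\ell_k\le1$. Put $q_k=z-x_k$ and $r_k=\|q_k\|$, and assume $r_0>a$. Call step $k$ *good* if
$$r_k/8<\ell_k\le r_k/4\qquad\text{and}\qquad\phi_k:=\|d_k-\hat q_k\|\le\sqrt\gamma/2.$$
The first step is good with probability at least $c_\eta a$.

Consider a good step, and put $b=q_k-\ell_kd_k$. From $\|b\|^2=(r_k-\ell_k)^2+r_k\ell_k\phi_k^2$ one obtains
$$3r_k/4\le\|b\|\le r_k-\ell_k+\gamma\ell_k/6.$$
Also $r_{k+1}\ge r_k-2\ell_k\ge r_k/2$. Let $\omega=\|\hat b-\hat q_{k+1}\|$. Since $q_{k+1}=b-w_k$,
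$$r_{k+1}=\langle b-w_k,\hat q_{k+1}\rangle\le\|b\|\Big(1-\frac{\omega^2}2\Big)+\eta\ell_k\le r_k\exp\Big(-\frac\gamma{10}-\frac{3\omega^2}8\Big).\tag{7}$$
In particular, the probe succeeds if its steps are all good until $r_k\le a$.

Because $r_k/2\le r_{k+1}\le r_k$, one of the two possible values of $\ell_{k+1}$ is good. Further, $\|\hat b-\hat q_k\|\le2\ell_k\phi_k/(r_k-\ell_k)\le\phi_k$. The good values of $d_{k+1}$ thus form a cap of area at least $c\gamma^{(n-1)/2}$, lying within distance $\omega+\frac32\sqrt\gamma$ of $d_k$. The normalizing constant of the heading density is at most $C\gamma^{(n-1)/2}$. Given the past, including $w_k$, the next step is therefore good with probability at least
$$\exp(-C-2\omega^2/\gamma)\ge(r_{k+1}/r_k)^{C_1/\gamma},$$
where the inequality follows from (7) for a large enough $C_1=C_1(n)$.

These ratios telescope. By backward induction on $k$, if steps $0,\dots,k$ are good and $r_k>a$, the conditional probability of success is at least $(a/r_k)^{C_1/\gamma}$. Taking $k=0$ and using $r_0\le1$ completes the proof. □

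**Theorem 1** (*Convergence and travel of MDS*). *Let $0<\rho\le\sigma$, and let $m_\sigma$ be the number of waypoints $g$ with $f(g)\ge f^*-3M\Lambda$. For every disturbance, MDS stops at a point where $f\ge f^*-\varepsilon$ with probability at least $1-\delta$. Its travel is always at most*
$$C_\eta\Big[\sigma^{1-n}+m_\sigma\,\sigma\Big(\frac\sigma\rho\Big)^{n-1+C\beta}\log\frac2\delta\Big].\tag{8}$$
*Since $m_\sigma\le C\sigma^{-n}$, the upper bound in (1) follows.*

**Proof.** Consider a step of HOME($g$), and write $\Delta_k=\|x_k-g\|$. The loop condition gives $\Delta_k\ge4\sigma/\gamma$. Hence
$$\Delta_{k+1}\le\sigma+\eta(\Delta_k+\sigma)\le(1-\gamma/2)\Delta_k,\qquad\|u_k\|\le2\Delta_k\le\frac4\gamma(\Delta_k-\Delta_{k+1}).$$
So HOME terminates within $6\sigma/\gamma$ of $g$, and its travel is at most $4/\gamma$ times the initial distance.

Let $g^*$ be a waypoint nearest to $x^*$. After HOME($g^*$), the robot is within $\Lambda$ of $x^*$. Thus $F(g^*)\ge f^*-M\Lambda$, and $g^*$ is kept. Every kept $g$ satisfies $f(g)\ge F(g)-M\Lambda\ge f^*-3M\Lambda$, so at most $m_\sigma$ waypoints are kept.

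For the analysis, let the second pass run to its end. Given the past, each probe from $g^*$ samples $\mathbb B(x^*,\rho/2)$ with probability at least $P$. Each pass therefore misses this ball with probability at most $(1-P)^N\le\delta/2$. If neither pass misses it, then $f^*-\varepsilon/2\le f_{\rm best}\le f^*$, and the second pass contains a reading of at least $f_{\rm best}-\varepsilon/2$. The first such reading is at least $f^*-\varepsilon$.

A scaled probe moves the robot by at most $2\lambda\Lambda$, where $\lambda\ge1$ is its length. By the bound on HOME, the total travel is at most $C_\eta(\sigma^{1-n}+m_\sigma N\lambda\sigma)$. For $\eta\le\eta_0$, Lemma 1 gives $\lambda/P\le Ca^{-(n-1)-C\beta}$. For $\eta>\eta_0$, Lemma 2 gives $\lambda/P\le C_\eta a^{-2-C/\gamma}$, and $2+C/\gamma\le(2+C)\eta_0^{-2/3}\beta$. Substituting $a=\gamma\rho/(14\sigma)$ yields (8). □

## 5. Lower bound on the convergence rate

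The lower bound hides a small cone on a plateau. In the robot's dead-reckoning frame, drift makes the cone move like an evader of speed $\eta$. The evader must also stay within $\sigma$ of its starting point, so that the position estimate need not reveal the motion.

### 5.1. An evasion game

Put $K=340n$ and $\kappa=\eta/510$, and let $a=4^{-J}$ with an integer $J\ge1$. Fix a 1-Lipschitz path $p:[0,\infty)\to\mathbb R^n$ and a point $z$ with $\|z-p(0)\|\ge3$. The evader $\xi(t)$ starts at $z$. Write
$$D=\xi-z,\qquad q=\xi-p(t),\qquad r=\|q\|.$$
The evader *loses* when $r=a$. Lemma 6 adds a second way of losing. After a loss the evader stays still. A loss at a time in $(k,k+1]$ is attributed to the *window* $[k,k+1]$.

Window $k$ is *far* if $r(k)\ge3$, and *near* otherwise. Until it loses, the evader follows
$$\dot\xi=\frac\eta3\zeta_k-\frac{2\eta}{3K}D\ \ \text{in far windows},\qquad\dot\xi=V(t,\xi)\ \ \text{in near windows},\tag{9}$$
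where the $\zeta_k$ are independent and uniform in the unit ball.

Two fields $V$ will be used. Each is piecewise continuous in $t$, is $C^1$ in $\xi$ where $r>0$, and uses $p$ only up to time $t$. Each will be shown to have the following properties, for some function $\Gamma(t,\xi)\ge0$.

**(P1)** If $r>0$ and $\|D\|\le K$, then $\|V\|\le\eta$. If also $r\le5$, then $\operatorname{div}_\xi V\ge\kappa+\Gamma$.

**(P2)** The resulting evader always satisfies $\|D\|\le K$.

Consequently, the evader has speed at most $\eta$, and $r(t)$ is 2-Lipschitz. Thus $r\ge1$ throughout far windows and $r\le5$ throughout near windows. For $T$ in a near window, let $G(T)$ be the integral of $\Gamma(t,\xi(t))$ up to $T$, starting from the beginning of the current run of consecutive near windows.

**Lemma 3** (*Volume expansion*). *Fix $k$, a time $T\in[k,k+1]$, a radius $R>0$ and a real number $g$. The probability that window $k$ is near, no loss occurs before $T$, $r(T)\le R$ and $G(T)\ge g$ is at most $C_\eta R^ne^{-g}$.*

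**Proof.** Window $0$ is far, so the run begins at an integer $j\in[1,k]$. Condition on a history up to time $j-1$ with no loss and with window $j-1$ far. Solving the linear equation in (9) shows that $\xi(j)$ is uniform on a ball of radius at least $\eta/4$. Its density is thus at most $C\eta^{-n}$.

Let $A$ be the set of points whose flow line under $V$, from time $j$ to time $T$, stays in $\{a\le r\le5,\ \|D\|\le K\}$, ends in $\mathbb B(p(T),R)$, and has $\int\Gamma\ge g$. The flow map is injective and $C^1$ near $A$. By Liouville's formula and (P1), its Jacobian on $A$ is at least $e^{\kappa(k-j)+g}$. Hence $\operatorname{vol}A\le CR^ne^{-\kappa(k-j)-g}$. Multiply by the density bound and sum over $j$. □

Let $\mathcal T_k=a\mathbb Z\cap[k,k+1)$. If the evader loses by reaching $r=a$ in window $k$, that window is near, and the last $T\in\mathcal T_k$ strictly before the loss has $r(T)\le3a$. Suppose that $r(T)\le3a$, with no earlier loss, forces $G(T)\ge g(T)$ for a deterministic function $g$. Lemma 3 then gives
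$$\Pr(\text{loss by }r=a\text{ in window }k)\le C_\eta a^n\sum_{T\in\mathcal T_k}e^{-g(T)}.\tag{10}$$

### 5.2. The two-thirds power

Let $\mathcal Q$ consist of the intervals $[i4^{-j},(i+1)4^{-j})$, with integers $i,j\ge0$, whose length is at least $3a/\theta$. Let $\bar p_I$ be the affine function that agrees with $p$ at the endpoints of $I$. Call $I$ *flat* if
$$b_I:=|I|^{-1}\sup_{t\in I}\|p(t)-\bar p_I(t)\|\le\theta.$$
Let $\nu(T)$ be the number of flat $I\in\mathcal Q$ that have $T$ in their last quarter. The next lemma says that most times are approached along nearly straight pieces at many scales.

**Lemma 4** (*Flat approaches*). *With $c_0=1/27000$,*
$$a\sum_{T\in\mathcal T_k}\exp\big(-c_0\theta^2\nu(T)\big)\le Ca^{c\theta^2}.$$

**Proof.** Fix $I_0\in\mathcal Q$. For a dyadic interval $Q$, let $\Delta_Q$ be half the difference between the means of $\dot p$ on the left and right halves of $Q$. Bessel's inequality for the Haar system gives $\sum_{Q\subseteq I_0}\|\Delta_Q\|^2|Q|\le|I_0|$.

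On $I$, the function $p-\bar p_I$ is the sum, over dyadic $Q\subseteq I$, of $\Delta_Q$ times a tent of height $|Q|/2$ supported on $Q$. Let $m_i$ be the largest $\|\Delta_Q\|$ among these $Q$ with $|Q|=2^{-i}|I|$. Then $b_I\le\frac12\sum_i2^{-i}m_i$. Since $\sum_i2^{-i/2}<4$, the Cauchy–Schwarz inequality gives
$$b_I^2|I|\le|I|\sum_i2^{-3i/2}m_i^2\le\sum_{Q\subseteq I}\Big(\frac{|Q|}{|I|}\Big)^{1/2}\|\Delta_Q\|^2|Q|.$$
Summing over $I\subseteq I_0$ in $\mathcal Q$ yields $\sum b_I^2|I|\le4|I_0|$. The non-flat intervals inside $I_0$ therefore have total length at most $4\theta^{-2}|I_0|$.

Let $m=\lceil8\theta^{-2}\rceil$, and consider a block of $m$ generations of $\mathcal Q$ starting with $I_0$. Its flat intervals have total length at least $m|I_0|/2$. Their contribution $\nu_0(T)$ to $\nu(T)$ thus lies in $[0,m]$ and has mean at least $m/8$ on $I_0$. By convexity, the mean of $e^{-c_0\theta^2\nu_0}$ on $I_0$ is at most
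$$1-\tfrac18(1-e^{-8c_0})=:e^{-c_1}<1.$$

The contribution of one block is constant on each interval that starts the next block. Successive conditioning therefore bounds the mean of $e^{-c_0\theta^2\nu}$ on $[k,k+1)$ by $e^{-c_1B}$, where $B$ is the number of complete blocks. There are at least $J-\log_4(3/\theta)$ generations and $m\le9\theta^{-2}$, so $B\ge\theta^2J/9-2$. Finally, all intervals in $\mathcal Q$ have length at least $4a$. Hence $\nu$ is constant on each $[ia,(i+1)a)$, and this mean equals the sum in the statement. □

**Lemma 5** (*Evading the predicted line*). *There is a field satisfying (P1) and (P2) for which the probability of a loss in any given window is at most $C_\eta a^{n-1+c\eta^{2/3}}$.*

**Proof.** *Step 1: the field.* For $I=[b,b+s)\in\mathcal Q$, extrapolate the first quarter of the path by setting
$$d_I=p(b+s/4)-p(b),\qquad\ell_I=\|d_I\|,\qquad p_I(t)=p(b)+4d_I(t-b)/s.$$
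Call $I$ *active at time $t$* if $t$ is in its second quarter, $\ell_I\ge40\theta s$, and $\|p-p_I\|\le5\theta s$ on $[b,t]$. This uses $p$ only up to time $t$.

Suppose that $I'\subsetneq I$ are both active at $t$. The first quarter of $I'$ then lies in $[b,t]$, so
$$\ell_{I'}\le\ell_I|I'|/s+10\theta s\le\ell_I/2.\tag{11}$$

Choose a $C^1$ function $\psi:(0,\infty)\to[0,1]$ that equals $1$ on $[1/2,4]$, vanishes outside $(1/4,8)$, and satisfies $|x\psi'(x)|\le2$. Let $H(y)=y/\sqrt{1+\|y\|^2}$, and let $\Pi_I$ be the orthogonal projection onto $d_I^\perp$. Define
$$V=\frac\eta{51}\bigg[12\hat q+\sum_{I\text{ active}}\psi\Big(\frac r{\ell_I}\Big)H\Big(\frac{\Pi_Iq}{12\theta|I|}\Big)\bigg]-\frac{2\eta}{3K}D.\tag{12}$$
By (11), at most five active intervals have $r/\ell_I\in(1/4,8)$. The bracket therefore has norm at most $17$. This proves the speed bound in (P1). It also shows that in both kinds of window $\|D\|$ cannot increase while $\|D\|\ge K/2$, which proves (P2).

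*Step 2: the divergence.* The term $12\hat q$ has divergence $12(n-1)/r\ge12/r$. Differentiating the cutoffs costs at most $10/r$. With $y=\Pi_Iq/(12\theta|I|)$, the divergence of $H(y)$ with respect to $q$ is at least $(1+\|y\|^2)^{-3/2}/(12\theta|I|)$. The last term of (12) has divergence $-\eta/510$. For $r\le5$ one has $\eta/(51r)\ge2\kappa$. Hence (P1) holds with
$$\Gamma=\frac\eta{51}\bigg[\frac1r+\sum_{I\text{ active}}\frac{\mathbf 1\{\ell_I/2\le r\le4\ell_I,\ \|\Pi_Iq\|\le12\theta|I|\}}{36\,\theta|I|}\bigg].\tag{13}$$

*Step 3: expansion along a flat approach.* Suppose that $T\in\mathcal T_k$, no loss occurs before $T$, and $r(T)\le3a$. Let $I\in\mathcal Q$ be flat, of length $s$, with $T$ in its last quarter. Then $I$ lies in the near window $k$.

The affine function $p_I-\bar p_I$ vanishes at the left endpoint of $I$ and has norm at most $\theta s$ a quarter of the way along. So $\|p-p_I\|\le5\theta s$ on $I$. For $t$ in the second quarter, write
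$$q(t)=[\xi(t)-\xi(T)]+q(T)+[p(T)-p(t)].$$
With $\alpha=4(T-t)/s\in[1,3]$, it follows that
$$\|q(t)-\alpha d_I\|\le\eta s+3a+10\theta s\le12\theta s.$$
If $\ell_I\ge40\theta s$, then $I$ is active and its indicator in (13) equals $1$. Otherwise $r(t)\le132\theta s$. In both cases $\Gamma\ge\eta/(51\cdot132\,\theta s)$ throughout the second quarter. That quarter contributes at least $c_0\eta/\theta=c_0\theta^2$ to $G(T)$.

The second quarters of different such intervals are disjoint, because each smaller interval lies in the last quarter of each larger one. Hence $G(T)\ge c_0\theta^2\nu(T)$. Now apply (10) and Lemma 4. □

### 5.3. Drift close to the commanded speed

When $\eta$ is close to $1$, the evader should flee at almost full speed. It can do so only at short range, since it must also remain near $z$.

**Lemma 6** (*Radial flight*). *There are a field and an additional losing rule satisfying (P1) and (P2) for which the probability of a loss in any given window is at most $C_\eta a^{n-1+\eta/(128\gamma)}$.*

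**Proof.** Set
$$\chi(r)=\frac18+\frac78\Big(1+\frac r{\sqrt a}\Big)^{-1/4},\qquad V=\eta\chi\hat q-\eta(1-\chi)\frac DK.$$
The evader also loses at the end of any near window in which $\int\chi(r(t))\,dt>1/4$.

The speed bound is immediate. Since $|\chi'|\le\chi/(4r)$ and $\chi\ge1/8$, for $r\le5$ and $\|D\|\le K$ one has
$$\frac{\operatorname{div}V}\eta\ge\frac\chi r-2|\chi'|-\frac nK\ge\frac1{16r}-\frac1{340}\ge\frac1{510}+\frac1{32r}.$$
So (P1) holds with $\Gamma=\eta/(32r)$.

For (P2), consider a window without a loss throughout which $\|D\|\ge K/2$. If it is far, $\|D\|$ does not increase. If it is near, the net change of $\|D\|$ is at most $\eta\int(3\chi-1)/2\,dt<0$. In any window the speed is at most $1$ while $\|D\|\le K$. By induction, $\|D(k)\|\le K/2+2$ at all integer times before a loss. Hence $\|D\|\le K/2+3<K$ at all times.

Next suppose that $r(T)\le3a$ with no earlier loss. Wherever $r\le\gamma\sqrt a$, one has $1-\chi\le\gamma/4$, and so
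$$\dot r\ge\eta\chi-\eta(1-\chi)-1\ge-2\gamma.$$
The current run of near windows began with $r\ge1$. If $3a<\gamma\sqrt a$, integrate from the last time before $T$ at which $r=\gamma\sqrt a$. This gives
$$G(T)\ge\frac\eta{64\gamma}\log\frac\gamma{3\sqrt a}.$$
Otherwise the right side is nonpositive and the inequality is trivial. By (10), losses with $r=a$ obey the claimed bound.

Finally, $\chi\le3/16$ when $r\ge14^4\sqrt a$. A loss of the second kind therefore requires $r<14^4\sqrt a$ for a time of at least $1/16$ within the window. This forces $G(k+1)\ge c\eta/\sqrt a$. By Lemma 3 with $R=5$, its probability is at most $C_\eta\exp(-c\eta/\sqrt a)$, which also obeys the claimed bound. □

### 5.4. The travel exponent

**Theorem 2** (*Two-thirds law*). *For every $n\ge2$ there are $c,C>0$ with the following property. For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that (1) holds whenever $0<\sigma\le1$ and $0<\rho\le c_\eta\sigma$. The lower bound remains true if the robot is told $f^*$ and only has to sample an $\varepsilon$-optimal point.*

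**Proof.** The upper bound is Theorem 1. For the lower bound, let $x_0=0$, draw $z$ uniformly from $[1/2,1]^n$, and take
$$f_z(x)=M\max\{0,\,2\rho-\|x-z\|\}.\tag{14}$$
Then $f^*=2\varepsilon$, so a point with reading $0$ is not $\varepsilon$-optimal.

Multiply all lengths by $K/\sigma$. The position error bound becomes $K$, and $\|z\|\ge3$. Let $a$ be the smallest integer power of $4$ that is at least $2K\rho/\sigma$. For small $c_\eta$ one has $a\le1/4$. Use the evader of Lemma 5 if $\eta\le1/2$, and that of Lemma 6 otherwise. In both cases the loss probability per window is at most $C_\eta a^{n-1+c\beta}$.

Given the commands, let $p$ traverse the polygon with vertices $u_0+\dots+u_{k-1}$ at unit speed, and stay at its end if the total length is finite. Let $t_k=\sum_{i<k}\|u_i\|$. The disturbance simulates the evader against $p$ and chooses
$$w_k=\xi(t_k)-\xi(t_{k+1}),\qquad y_k=p(t_k).\tag{15}$$
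This rule is causal, and $\|w_k\|\le\eta\|u_k\|$. Moreover,
$$x_k-y_k=-D(t_k),\qquad x_k-z=-q(t_k).$$
So (2) holds by (P2), and all field readings are $0$ until the evader loses.

Fix the robot's random seed. Until a loss, its commands are those it would issue with zero readings and no errors. The path $p$ can therefore be taken to be that fixed path, which depends neither on $z$ nor on the $\zeta_k$.

A loss can occur in window $k$ only if the window is near, and hence only if $\|p(k)-z\|\le K+3$. This condition on $z$ has probability at most $C\sigma^n$. Travel $L$ in the original units meets at most $KL/\sigma+1$ windows. The probability of a positive reading within travel $L$ is thus at most
$$\Big(\frac{KL}\sigma+1\Big)C\sigma^n\,C_\eta a^{n-1+c\beta}\le C_\eta\,(L\sigma^{n-1}+1)\Big(\frac\rho\sigma\Big)^{n-1+c\beta}.$$
The same bound holds after averaging over the seed.

If the method succeeds with probability $1/2$ on every instance, the right side is at least $1/2$. For small enough $\rho/\sigma$, the term without $L$ is at most $1/4$. Therefore $L\ge c_\eta\sigma^{1-n}(\sigma/\rho)^{n-1+c\beta}$, which is the lower bound in (1). □

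**Remark 2.** For fixed $\sigma$ and $\eta$, all limit points of $\log L^*/\log(1/\rho)$ as $\rho\to0$ lie between $n-1+c\beta$ and $n-1+C\beta$. No position sensor with a fixed positive error bound restores the error-free exponent $n-1$. Dense sampling does not restore it either, since samples are free and steps may be arbitrarily short.

## 6. The resolution floor of deterministic methods

The last result shows where randomization becomes necessary. It uses the following consequence of the Gaussian isoperimetric inequality [20]. Let $\Phi$ be the standard normal distribution function, let $Q$ be a cube of side $s$, and let $|\cdot|_Q$ denote normalized volume. If $A\subset Q$ is closed and $A^\rho$ is its closed $\rho$-neighborhood in $Q$, then
$$|A^\rho|_Q\ge\Phi\big(\Phi^{-1}(|A|_Q)+\rho/s\big).\tag{16}$$
Indeed, applying $\Phi$ to each coordinate is a contraction that carries Gaussian measure to uniform measure on the unit cube.

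**Theorem 3** (*Deterministic threshold*). *Let $0<\rho\le\sigma\le1$.*

*(i) If $\eta\le c(\rho/\sigma)^{n-1}$, some deterministic method always stops at an $\varepsilon$-optimal point after travel at most $C\rho^{1-n}$.*

*(ii) If $C(\rho/\sigma)^{n-1}\le\eta<1$, then for every deterministic method there are a field and a disturbance under which it never samples an $\varepsilon$-optimal point.*

**Proof.** (i) Take $c\le1/2$, so that $\Lambda\le14\sigma$. Use Algorithm 1 with $N=1$ and the following deterministic probe. It sweeps a grid of mesh $\mu=2/\lceil8\sqrt n/a\rceil$ in $[-2,2]^n$ by dead reckoning. The sweep proceeds layer by layer in increasing order of the last coordinate, along a serpentine path.

One layer, with the move to the next, takes travel at most $Ca^{2-n}$. The whole probe takes at most $Ca^{1-n}$. For small $c$, the drift is therefore at most $\mu$ per layer and at most $1/2$ in total.

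If $W$ is the accumulated drift, the target appears at $z-x_0-W$ in the frame of the grid. This point stays in $[-3/2,3/2]^n$. Consider the height of each layer minus the height of this point when the layer is started. This difference is negative for the first layer and positive for the last, and it changes by at most $2\mu$ between layers. Some layer thus starts within $2\mu$ of the target. One of its samples is within $(3+\sqrt n)\mu\le a$ of $z$.

So the probe always succeeds. The proof of Theorem 1, with $\gamma\ge1/2$, bounds the travel by $C\sigma^{1-n}a^{1-n}\le C\rho^{1-n}$.

(ii) Let $p$ be the path of the method with zero readings and no errors, parametrized by travel as in Theorem 2. Let $Q=[0,s]^n$ with $s=\sigma/\sqrt n$, and let $\Delta=\rho/\eta$. Let $N_k$ be the open $3\rho$-neighborhood of $p([k\Delta,(k+1)\Delta])$. Its volume is at most $C'\rho^n/\eta$, where $C'$ depends only on $n$. For large enough $C$, the hypothesis gives $\rho\le s$ and $|N_k\cap Q|_Q\le\rho/(3s)$.

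Define the compact sets $A_0=Q$ and $A_{k+1}=(A_k\setminus N_k)^\rho$. If $|A_k|_Q\ge1/2$, then
$$|A_k\setminus N_k|_Q\ge\frac12-\frac\rho{3s}\ge\Phi(-\rho/s),$$
and (16) gives $|A_{k+1}|_Q\ge1/2$. Thus every $A_k\setminus N_k$ is nonempty. Tracing points backward and using compactness gives an infinite sequence $\xi_k\in A_k\setminus N_k$ with $\|\xi_{k+1}-\xi_k\|\le\rho$.

Interpolate linearly with $\xi(k\Delta)=\xi_k$. This evader has speed at most $\eta$, remains within $\sigma$ of $z:=\xi_0$, and is always at distance at least $2\rho$ from $p(t)$. Under the field (14) and the disturbance (15), every reading is $0$. □

**Remark 3.** In the plane, the floor is of order $\rho=\eta\sigma$. It applies to FTW and FTWD combined with any deterministic state estimator. MDS passes this floor at the cost given in Theorem 1.

## 7. Conclusions

Under bounded worst-case errors and exact field samples, a robot in free space of dimension $n\ge2$ can optimize a Lipschitz field to any accuracy, provided that the drift is smaller than the commanded motion. Below a resolution of order $\sigma\eta^{1/(n-1)}$ it must randomize. Its optimal travel exponent then exceeds the error-free value by an amount of order $\eta^{2/3}/(1-\eta)$. For small drift, this order is attained by dithering with relative amplitude $\eta^{1/3}$ across scales.

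The excess exponent has been determined only up to factors depending on the dimension. The constants have not been optimized, and no experiments are reported. Open questions include the exact exponent, the effect of obstacles and of accumulating heading errors, and field-dependent rates below the scale $\sigma$, where the field itself can provide landmarks.
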